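# Approximately Universal Tensor Product Kernels: The Sharp Stability Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor products of universal kernels are universal, so the Hilbert–Schmidt independence criterion (HSIC) built from them detects every dependence. A kernel with finitely many features, however, is at best approximately universal. We determine how much of the guarantee survives in this case. If $M\ge2$ kernels on $[0,1]^d$ separate measures to within $\delta$ in the bounded Lipschitz norm, then the dependence missed by HSIC has Wasserstein size at most of order
$$\delta^{\,2M/(2M+(M-1)d)},$$
and we construct polynomial kernels that attain this order. The constants in both bounds depend only on $M$. For two components, the construction uses the smallest possible order of features.

## 1. Introduction

A kernel $k$ represents a probability measure $\mathbb P$ by the mean embedding $\mu_k(\mathbb P)=\int k(\cdot,x)\,\mathrm d\mathbb P(x)$ in its reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. The distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012). Taking $k=\otimes_{m=1}^Mk_m$ and comparing a joint law with the product of its marginals gives
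$$\mathrm{HSIC}_k(\mathbb P)=\big\|\mu_k(\mathbb P)-\mu_k(\otimes_{m=1}^M\mathbb P_m)\big\|_{\mathcal H_k}$$
(Gretton et al., 2005; Pfister et al., 2018).

When HSIC characterizes independence is well understood. For $M=2$, characteristic components suffice (Lyons, 2013; Sejdinovic et al., 2013). Szabó and Sriperumbudur (2018) showed that this fails for $M\ge3$, and that universality passes from the components to the product for every $M$. Guella (2024) characterized the products that give independence tests within a larger class of kernels. Recent work weakens the topological assumptions (Diz-Castro et al., 2026) and studies unbounded kernels (Cribeiro-Ramallo et al., 2026).

These results require the components to separate measures exactly. Large-scale versions of HSIC replace each component by finitely many features (Zhang et al., 2018), and such a kernel is never characteristic on a cube. The most one can ask is that measures with equal embeddings be close. Our **goal** is to find out what this weaker assumption implies for the product.

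There are two lines of related quantitative work. Vayer and Gribonval (2023) and Pegoraro (2026) bound Wasserstein and related distances by the MMD of a single kernel. In approximation theory, the errors of uniformly bounded *linear* methods add under tensor products, up to constants (see Gonska, 2025). The latter fact suggests that components of accuracy $\delta$ should give a product of accuracy $O(\delta)$. This is false. With
$$\alpha=\alpha(M,d):=\frac{2M}{2M+(M-1)d},\tag{1}$$
we establish the following.

1. Components of accuracy $\delta$ can make HSIC vanish at a distribution whose Wasserstein distance from the product of its marginals is at least $c_M\delta^\alpha$.
2. No continuous kernels do worse: the product always has accuracy $C_M\delta^\alpha$.
3. Universality is therefore stable under tensor products in each fixed dimension, but not uniformly in the dimension. Once $d\ge\log(1/\delta)$, HSIC can miss dependence of constant size.

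To our knowledge, neither the failure of the linear bound nor the exponent (1) has appeared before.

Section 2 fixes notation and Section 3 defines the accuracy of a kernel. The results are stated in Section 4 and proved in Section 5. Appendix A proves the version of Grothendieck's theorem used in the construction.

## 2. Definitions and Notation

We write $[M]=\{1,\dots,M\}$ and $\mathcal X=[0,1]^d$. The cubes $\mathcal X$ and $\mathcal X^M$ carry the maximum norm, so both have diameter one. On either cube, $\mathcal L$ is the set of $1$-Lipschitz functions with values in $[-1,1]$, and $\operatorname{dist}$ is the distance in the uniform norm.

The space of finite signed Borel measures is $\mathcal M_b$, and $\delta_x$ is the point mass at $x$. For $\mathbb F\in\mathcal M_b$, let $\|\mathbb F\|_{\rm TV}$ be the total mass of $|\mathbb F|$, and let
$$\|\mathbb F\|_*=\sup_{f\in\mathcal L}\int f\,\mathrm d\mathbb F$$
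be the bounded Lipschitz norm. For probability measures, $W(\mathbb P,\mathbb Q):=\|\mathbb P-\mathbb Q\|_*$ is the $1$-Wasserstein distance, by Kantorovich–Rubinstein duality.

All kernels are continuous and positive semidefinite. The *rank* of $k$ is $\dim\mathcal H_k$. We call $k$ *polynomial* if $k(x,x')$ is a polynomial in $(x,x')$. We have $\mu_k(\mathbb F)=0$ exactly when $\mathbb F$ annihilates $\mathcal H_k$. Products $\prod_mh_m(x_m)$ with $h_m\in\mathcal H_{k_m}$ span a dense subspace of $\mathcal H_{\otimes_mk_m}$. Hence, for $(X_1,\dots,X_M)\sim\mathbb P$,
$$\mathrm{HSIC}_{\otimes_mk_m}(\mathbb P)=0\iff\mathbb E\prod_mh_m(X_m)=\prod_m\mathbb E\,h_m(X_m)\ \text{ for all }h_m\in\mathcal H_{k_m}.\tag{2}$$

Constants depend only on their subscripts.

## 3. Problem Formulation

Szabó and Sriperumbudur (2018, Definition 1) describe each characteristic property by a class $\mathcal F$ of signed measures, none of whose nonzero members may be embedded as zero. We measure how far a kernel is from satisfying this requirement.

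**Definition 1 (defect).** For a kernel $k$ and a class $\mathcal F\subseteq\mathcal M_b$ containing $0$, let
$$\Delta(k;\mathcal F)=\sup\big\{\|\mathbb F\|_*:\ \mathbb F\in\mathcal F,\ \|\mathbb F\|_{\rm TV}\le2,\ \mu_k(\mathbb F)=0\big\}.$$
We use four classes, the last two on $\mathcal X^M$.

| Class $\mathcal F$ | Defect | The defect is zero iff $k$ is |
|---|---|---|
| all signed measures | $\Delta_{\rm u}(k)$ | universal |
| signed measures of mass zero | $\Delta_{\rm c}(k)$ | characteristic |
| products $\otimes_m\mathbb F_m$ of mass zero | $\Delta_\otimes(k)$ | $\otimes$-characteristic |
| differences $\mathbb P-\otimes_m\mathbb P_m$ | $\Delta_{\mathcal I}(k)$ | $\mathcal I$-characteristic |

**Remark 2.**

(i) **Interpretation.** $\Delta_{\rm c}$ is the supremum of $W(\mathbb P,\mathbb Q)$ over pairs with zero MMD. Likewise, $\Delta_{\mathcal I}$ is the supremum of $W(\mathbb P,\otimes_m\mathbb P_m)$ over laws with zero HSIC. Inclusion of the classes gives $\max(\Delta_\otimes,\Delta_{\mathcal I})\le\Delta_{\rm c}\le\Delta_{\rm u}\le2$.

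(ii) **Duality.** By the Hahn–Banach and Riesz theorems,
$$\Delta_{\rm u}(k)=2\sup_{f\in\mathcal L}\operatorname{dist}(f,\mathcal H_k).\tag{3}$$

(iii) **Rank.** A kernel of rank $D$ on $\mathcal X$ has $\Delta_{\rm c}(k)\ge(D+2)^{-1/d}$. Indeed, the grid of mesh $1/p$ with $p=\lceil(D+2)^{1/d}\rceil-1$ has at least $D+2$ points. It therefore carries a nonzero measure that annihilates $\mathcal H_k$ and the constants. After normalization, the positive and negative parts of this measure are at Wasserstein distance at least $1/p$. Thus defect $\delta$ requires rank at least $\delta^{-d}-2$.

(iv) **Product measures.** We have $\Delta_\otimes(\otimes_mk_m)\le\max_m\Delta_{\rm u}(k_m)$. To see this, note that if a nonzero $\otimes_m\mathbb F_m$ is embedded as zero, then so is some factor $\mathbb F_{m_0}$. Scale the other factors to total variation one. Integrating them out maps $\mathcal L$ into $\mathcal L$, so $\|\otimes_m\mathbb F_m\|_*\le\|\mathbb F_{m_0}\|_*\le\Delta_{\rm u}(k_{m_0})$.

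The **problem** is to determine how large the other three defects of $\otimes_mk_m$ can be when $\Delta_{\rm u}(k_m)\le\delta$ for all $m$. For $\delta=0$ they vanish, by Theorem 5 of Szabó and Sriperumbudur (2018).

## 4. Main Results

We begin with kernels for which the product loses nothing.

**Example 1.** Let $\mathcal H_k$ consist of the continuous piecewise multilinear functions on the grid of mesh $\varepsilon=1/p$. Interpolation on the product grid and (3) give $\Delta_{\rm u}(k^{\otimes M})\le2\varepsilon$ for every $M\ge1$. By Remark 2(iii), $\Delta_{\rm u}(k)$ is itself of order $\varepsilon$.

Our first theorem shows that other kernels of the same accuracy behave much worse.

**Theorem 3.** *For every $M\ge2$ there is $c_M>0$ with the following property. For all $d\ge1$ and $\delta\in(0,1]$, there are a polynomial kernel $k$ on $\mathcal X$ and a finitely supported probability measure $\mathbb P$ on $\mathcal X^M$ such that*
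$$\Delta_{\rm u}(k)\le\delta,\qquad\mathrm{HSIC}_{k^{\otimes M}}(\mathbb P)=0,\qquad W\big(\mathbb P,\otimes_{m=1}^M\mathbb P_m\big)\ge c_M\,\delta^\alpha.$$
*The rank of $k$ is at most $C_{M,d}\,\delta^{-d}$ if $M=2$ or $d\ge2M-2$, and at most $C_{M,d}\,\delta^{-(2M-2)}$ otherwise.*

The next theorem shows that this construction is extremal, whatever the ranks of the components.

**Theorem 4.** *Let $M\ge2$ and $\delta\ge0$. If $k_1,\dots,k_M$ are kernels on $\mathcal X$ with $\Delta_{\rm u}(k_m)\le\delta$ for all $m$, then*
$$\Delta_{\rm u}\big(\otimes_{m=1}^Mk_m\big)\le6\cdot9^M\,\delta^\alpha.$$

Thus the worst-case values of $\Delta_{\mathcal I}$, $\Delta_{\rm c}$ and $\Delta_{\rm u}$ for the product are all of order $\delta^\alpha$, uniformly in $d\ge1$ and $\delta\in(0,1]$. For HSIC, the relevant defect of the components depends on whether $M=2$.

**Corollary 5.** *Let $\Delta_0=\max_m\Delta_{\rm c}(k_m)$ if $M=2$, and $\Delta_0=\max_m\Delta_{\rm u}(k_m)$ if $M\ge3$. Then*
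$$\tfrac1{10}\Delta_0\le\Delta_{\mathcal I}\big(\otimes_{m=1}^Mk_m\big)\le6\cdot9^M\Delta_0^{\alpha}.$$

By Example 1 and Theorem 3, neither exponent can be improved. The left inequality quantifies known witness constructions (Lyons, 2013, Proposition 3.15; Szabó and Sriperumbudur, 2018, Theorem 3(ii); Guella, 2024, Theorem 6). We claim no novelty for the resulting criterion for $\Delta_{\mathcal I}=0$.

**Remark 6.**

(i) **Dimension.** Since $\alpha\le4/(4+d)$, we have $\delta^\alpha\ge e^{-4}$ when $d\ge\log(1/\delta)$. So no bound on $\Delta_{\mathcal I}$ tends to zero with $\delta$ uniformly in $d$.

(ii) **Equivalent notions separate.** For tensor product kernels, the $\otimes$-characteristic property, the characteristic property and universality coincide (Szabó and Sriperumbudur, 2018, Remark 7). Their quantitative versions do not. The kernel in Theorem 3 has $\Delta_\otimes(k^{\otimes M})\le\delta$ but $\Delta_{\rm c}(k^{\otimes M})\ge c_M\delta^\alpha$.

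(iii) **Jackson's inequality does not tensorize.** Take $M=2$ and $d=1$. By (3), there is a space $H$ of polynomials, of dimension $O(n)$, that approximates every $f\in\mathcal L$ on $[0,1]$ to within $1/n$, while the worst-case error of $H\otimes H$ on the square is of order $n^{-4/5}$. No space with this univariate accuracy has a bivariate error of larger order.

(iv) **Universal kernels are also affected.** Let $k,\mathbb P$ be as in Theorem 3, and obtain $k_\lambda$ by adding $\lambda>0$ times a Gaussian kernel to $k$. Each $k_\lambda$ is universal. The continuous function $\|\mu_k(\mathbb F)\|_{\mathcal H_k}$ is positive on the weak-$*$ compact set $\{\|\mathbb F\|_{\rm TV}\le2,\ \|\mathbb F\|_*\ge2\delta\}$. Hence
$$W\le2\delta+B\cdot\mathrm{MMD}_{k_\lambda}$$
with $B$ independent of $\lambda$. Yet $\mathrm{HSIC}_{k_\lambda^{\otimes M}}(\mathbb P)\to0$ as $\lambda\to0$. A bound $W\le\delta'+B'\cdot\mathrm{HSIC}$ deduced from the displayed inequality and universality alone must therefore have $\delta'\ge c_M\delta^\alpha$.

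(v) **Scope.** The extremal kernels are built for the purpose, and we do not claim that random Fourier or Nyström features suffer this loss. For $M\ge3$ and $d<2M-2$ the exponent is sharp, but Theorem 3 does not assert that it is attained at rank $O(\delta^{-d})$.

## 5. Proofs

### 5.1 Proof of Theorem 3

Grothendieck's theorem writes the inner product of unit vectors as a bounded mixture of products of bounded functions. Blei (2014) obtains such formulas, and multilinear extensions of them, by iterating Parseval's identity. To control the rank, we need a version with almost linearly many terms.

**Lemma 7.** *For every $\gamma\in(0,1]$ there is $C_\gamma\ge1$ with the following property. Let $n\ge1$, let $\mathcal E$ be a real Hilbert space, and give $\mathcal E^n$ the norm $\|u\|=(\sum_i\|u_i\|^2)^{1/2}$. There are $L\le C_\gamma n^{1+\gamma}$, weights $\beta_l\ge0$ with $\sum_l\beta_l\le C_\gamma$, and maps $\psi_l$, $\Phi_l$ with values in $[-1,1]$ and in the unit ball of $\mathcal E$ respectively, such that*
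$$\sum_{i=1}^nv_iu_i=\sum_{l=1}^L\beta_l\,\psi_l(v)\,\Phi_l(u)$$
*for all $u\in\mathcal E^n$ and $v\in\mathbb R^n$ with $\|u\|\le1$ and $\|v\|_2\le1$.*

The lemma is proved in Appendix A. The proof of the theorem has four steps.

1. We express a multilinear form with coefficients $\pm1$ through small nonlinear functions of its arguments.
2. We build an RKHS whose approximation errors at certain auxiliary points are these small functions.
3. We construct $\mathbb P$ so that the errors cancel its dependence exactly.
4. We estimate the dependence and the rank.

**Step 1: an identity.** Put $q=M-1$, $\gamma=M^{-2}$ and $K=8C_\gamma^q$. For an integer $N$, let
$$Q=[-1,1]^N,\qquad t=N^{-q/(2M)}.$$
We claim that for $N\ge N_0(M)$ there exist

- signs $A_{\mathbf i}\in\{\pm1\}$, for $\mathbf i\in[N]^M$;
- a probability vector $(\beta_l)_{l\in[L]}$, with $L\le C_\gamma^qN^{q(1+\gamma)}$;
- functions $z_{\mathbf j},\phi_{l,m}:Q\to[-1,1]$, for $\mathbf j=(j_2,\dots,j_M)\in[N]^q$, $l\in[L]$ and $m\in[M]$,

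such that for all $s^1,\dots,s^M\in Q$,
$$\frac1{N^M}\sum_{\mathbf i}A_{\mathbf i}\prod_{m=1}^Ms^m_{i_m}=\frac t{N^q}\sum_{\mathbf j}z_{\mathbf j}(s^1)\prod_{m=2}^Ms^m_{j_m}+Kt^M\sum_l\beta_l\prod_{m=1}^M\phi_{l,m}(s^m).\tag{4}$$

View $A$ as an $N\times N^q$ matrix, and choose its entries independently and uniformly. Let $n=\lceil64/t^2\rceil$. Then $n=O(N^{q/M})$, so $n\le N$ for large $N$.

The operator norm of a fixed $N\times n$ submatrix is at most twice the maximum of its bilinear form over $\frac14$-nets of the two unit spheres. Each net can be chosen with at most $9^N$ points. By Hoeffding's inequality, the norm exceeds $8\sqrt N$ with probability at most $81^Ne^{-8N}\le e^{-3N}$. There are at most $N^{qn}=e^{o(N)}$ such submatrices. So for $N\ge N_0(M)$ we can fix $A$ such that all of them have norm at most $8\sqrt N$.

For $s\in Q$, let $a_{\mathbf j}(s)=N^{-1}\sum_iA_{i,\mathbf j}s_i$. Since $\|s\|_2\le\sqrt N$,
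$$\sum_{\mathbf j\in S}a_{\mathbf j}(s)^2\le64\qquad\text{whenever }|S|\le n.$$
As $nt^2\ge64$, fewer than $n$ indices satisfy $|a_{\mathbf j}(s)|>t$. Write $a_{\mathbf j}=tz_{\mathbf j}+w_{\mathbf j}$ with $w_{\mathbf j}=a_{\mathbf j}\mathbf 1\{|a_{\mathbf j}|>t\}$. Then $|z_{\mathbf j}(s)|\le1$ and $\|w(s)\|_2\le8$.

The terms $tz_{\mathbf j}$ give the first sum on the right of (4). Since $N^{-q/2}=t^M$, the remaining terms add up to
$$8t^M\Big\langle\frac{w(s^1)}8,\ \frac{s^2}{\sqrt N}\otimes\dots\otimes\frac{s^M}{\sqrt N}\Big\rangle .$$
All $M$ vectors here have Euclidean norm at most one. Apply Lemma 7 to the contraction with $s^M/\sqrt N$, taking $\mathcal E=(\mathbb R^N)^{\otimes(q-1)}$. In each resulting term, apply it to the contraction with $s^{M-1}/\sqrt N$, and so on. After $q$ applications, the inner product is a combination of at most $C_\gamma^qN^{q(1+\gamma)}$ products $\prod_m\phi_{l,m}(s^m)$, with total weight at most $C_\gamma^q$. Normalizing the weights, and shrinking the $\phi_{l,1}$ if necessary, gives (4).

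**Step 2: the kernel.** It suffices to achieve $\Delta_{\rm u}(k)\le10\delta$, since we can then replace $\delta$ by $\delta/10$. Set
$$N=\max\{N_0,\lceil\delta^{-\alpha d}\rceil\},\qquad p=\lceil(2N)^{1/d}\rceil,\qquad r=1/p.$$
We have $\frac13N^{-1/d}\le r\le N^{-1/d}$ and $\delta^{-\alpha d}\le N\le2N_0\delta^{-\alpha d}$. Since $\frac1d+\frac q{2M}=\frac1{\alpha d}$, it follows that
$$r\ge\frac{\delta^\alpha}{6N_0},\qquad rt\le N^{-1/(\alpha d)}\le\delta.\tag{5}$$

The grid $\{0,r,\dots,1\}^d$ has at least $2N+1$ points. List them along a path that starts at the origin and moves between neighbours. Group the $2N$ points following the origin into consecutive pairs $x_i^+,x_i^-$, $i\in[N]$. These are the *main points*, and the two points of each pair are at distance $r$.

Let $\mathcal Z$ be the set of all functions $z_{\mathbf j}$ and $\phi_{l,m}$ in (4). For each $z\in\mathcal Z$, choose two *auxiliary points* $y_z^+,y_z^-\in\mathcal X$, all distinct and within $rt/2$ of the origin. Let $Y$ be the set of main and auxiliary points.

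Call $e:Y\to\mathbb R$ *even* if $e(x_i^+)=e(x_i^-)$ for all $i$ and $e$ is constant on the auxiliary points. For $s\in Q$, define $o_s:Y\to\mathbb R$ by
$$o_s(x_i^\pm)=\pm s_i,\qquad o_s(y_z^\pm)=\pm t\,z(s).$$
Let $V\subseteq\mathbb R^Y$ be the linear span of the even functions and all the $o_s$.

Every $f\in\mathcal L$ is within $\delta$ of $V$ on $Y$. To see this, put $s_i=(f(x_i^+)-f(x_i^-))/r$, so that $s\in Q$. Let $e$ equal the average of $f$ on each main pair, and $f(0)$ on the auxiliary points. Then $v=e+\frac r2o_s$ agrees with $f$ at the main points. At the auxiliary points, $|v-f|\le rt/2+rt/2\le\delta$.

We now extend $V$ to a space of polynomials. By Jackson's theorem, there is a space $\Pi$ of polynomials with $\dim\Pi\le C_d\delta^{-d}$ that contains a uniform $\delta$-approximant of every $f\in\mathcal L$. Choose polynomials $b_y$, $y\in Y$, with $b_y(y')=\mathbf 1\{y=y'\}$ on $Y$ and $\sum_y|b_y|\le2$ on $\mathcal X$. Such polynomials are obtained by closely approximating tent functions with disjoint supports, and then correcting the values on $Y$ by interpolation. Define
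$$H=\big\{h\in\Pi+\operatorname{span}\{b_y:y\in Y\}:\ h|_Y\in V\big\}.$$
For a basis $(h_\nu)$ of $H$, put $k(x,x')=\sum_\nu h_\nu(x)h_\nu(x')$. This is a polynomial kernel with $\mathcal H_k=H$.

Given $f\in\mathcal L$, take $v\in V$ as above and $g\in\Pi$ with $\|f-g\|_\infty\le\delta$. The function $h=g+\sum_y(v(y)-g(y))b_y$ lies in $H$ and satisfies $\|f-h\|_\infty\le\delta+2\cdot2\delta$. By (3), $\Delta_{\rm u}(k)\le10\delta$.

**Step 3: the distribution.** Let $I_1,\dots,I_M$ be independent. Each equals $0$ with probability $\frac12$ and is otherwise uniform on $[N]$. Define a bias $b\in[-1,1]$, and a label $Z_m\in\mathcal Z$ for each $m$ with $I_m=0$, as follows.

| Event | Labels | Bias $b$ |
|---|---|---|
| no $I_m$ is zero | none needed | $A_{I_1,\dots,I_M}/K$ |
| only $I_1$ is zero | $Z_1=z_{(I_2,\dots,I_M)}$ | $-1/K$ |
| all $I_m$ are zero | $Z_m=\phi_{l,m}$, for a single $l$ drawn from $\beta$ | $-1$ |
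| otherwise | a fixed element of $\mathcal Z$ | $0$ |

Given these variables, draw signs $\sigma\in\{\pm1\}^M$ with probabilities $2^{-M}(1+b\,\sigma_1\cdots\sigma_M)$. The product of all the signs has conditional mean $b$. The product over any nonempty proper subset has conditional mean zero.

Let $X_m=x_{I_m}^{\sigma_m}$ if $I_m\ne0$, and $X_m=y_{Z_m}^{\sigma_m}$ if $I_m=0$. Write $X_m^+$ for the same point with its sign replaced by $+$. Let $\mathbb P$ be the law of $(X_1,\dots,X_M)$.

Take $h_1,\dots,h_M\in H$, and write $h_m|_Y=e_m+o_m$ with $e_m$ even and $o_m\in\operatorname{span}\{o_s:s\in Q\}$. Then
$$h_m(X_m)=e_m(X_m)+\sigma_m\,o_m(X_m^+),$$
where $e_m(X_m)$ depends only on $I_m$. In particular, $\mathbb E\,h_m(X_m)=\mathbb E\,e_m(X_m)$. Averaging over the signs and using the independence of the $I_m$, we obtain
$$\mathbb E\prod_mh_m(X_m)-\prod_m\mathbb E\,h_m(X_m)=\mathbb E\Big[b\prod_mo_m(X_m^+)\Big].$$
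The right side is multilinear in $(o_1,\dots,o_M)$. For $o_m=o_{s^m}$, each of the first three events in the table has probability $2^{-M}$, so the right side equals
$$\frac{2^{-M}}K\Big[\frac1{N^M}\sum_{\mathbf i}A_{\mathbf i}\prod_ms^m_{i_m}-\frac t{N^q}\sum_{\mathbf j}z_{\mathbf j}(s^1)\prod_{m\ge2}s^m_{j_m}-Kt^M\sum_l\beta_l\prod_m\phi_{l,m}(s^m)\Big].$$
This is zero by (4). Multilinearity and (2) give $\mathrm{HSIC}_{k^{\otimes M}}(\mathbb P)=0$.

**Step 4: dependence and rank.** Define $f$ on $Y^M$ by
$$f(x_{i_1}^{\sigma_1},\dots,x_{i_M}^{\sigma_M})=\tfrac r2\,A_{\mathbf i}\,\sigma_1\cdots\sigma_M,$$
and $f=0$ whenever some coordinate is auxiliary. Distinct main points are at least $r$ apart, and they are at least $r/2$ from the auxiliary points. Thus $f$ is $1$-Lipschitz, and it extends to a member of $\mathcal L$ on $\mathcal X^M$.

Each marginal of $\mathbb P$ is invariant under flipping the sign, so $\int f\,\mathrm d(\otimes_m\mathbb P_m)=0$. By (5),
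$$W(\mathbb P,\otimes_m\mathbb P_m)\ge\int f\,\mathrm d\mathbb P=\frac r{2^{M+1}K}\ge\frac{\delta^\alpha}{12\cdot2^MKN_0}.$$
Both $K$ and $N_0$ depend only on $M$.

Finally,
$$\dim H\le\dim\Pi+2N+2(N^q+ML)\le C_{M,d}\big(\delta^{-d}+\delta^{-\kappa(d)}\big),\qquad\kappa(d)=(1+\gamma)\,q\,\alpha d.$$
If $M=2$, then $\kappa(d)=5d/(4+d)\le d$. If $d\ge2M-2$, then $q\alpha\le(M^2-M)/(M^2-M+1)$, and again $\kappa(d)\le d$. Since $\alpha d$ increases with $d$, the remaining cases satisfy $\kappa(d)\le\kappa(2M-2)\le2M-2$. ∎

### 5.2 Proof of Theorem 4

We may assume $\delta>0$, since the case $\delta=0$ follows by taking a limit. The hypothesis supplies approximants that may depend nonlinearly on the target. We first linearize them by regression, at a square-root cost in the dimension, as in the theorem of Kadec and Snobar (1971). We then combine many linearizations so that every error term avoids this cost in one variable.

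Let $\varepsilon=1/p$, with the integer $p$ chosen below, and let $N=(p+1)^d$. Let $T:\mathbb R^N\to C(\mathcal X)$ be piecewise multilinear interpolation on the grid of mesh $\varepsilon$. For the standard basis $(e_i)$, the functions $Te_i$ are nonnegative and sum to one.

Call $g\in\mathbb R^N$ *admissible* if $\|g\|_\infty\le1$ and its values at neighbouring nodes differ by at most $\varepsilon$. In that case $Tg/d\in\mathcal L$. Put $\eta=d\delta$. By (3), each $\mathcal H_{k_m}$ contains a function within $\eta$ of $Tg$.

**Step 1: linearization.** Fix $m$ and admissible vectors $g_1,\dots,g_n$. We construct a linear map $R:\mathbb R^N\to C(\mathcal X)$ such that $T+R$ takes values in $\mathcal H_{k_m}$ and, for all $x\in\mathcal X$,
$$\sum_{i=1}^N|Re_i(x)|^2\le\frac{8\eta^2}{\varepsilon^2},\qquad\sum_{j=1}^n|Rg_j(x)|^2\le2n\eta^2.\tag{6}$$
We say that such an $R$ is *adapted* to $g_1,\dots,g_n$.

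Let $\xi$ be a random vector that is uniform on $\{\pm\varepsilon/2\}^N$ with probability $\frac12$, and uniform on the list $g_1,\dots,g_n$ otherwise. It is always admissible, and $\Sigma=\mathbb E\,\xi\xi^\top$ is invertible. For each value of $\xi$, choose $h_\xi\in\mathcal H_{k_m}$ with $\|h_\xi-T\xi\|_\infty\le\eta$. Define
$$Rv=\mathbb E\big[(h_\xi-T\xi)\langle\xi,\Sigma^{-1}v\rangle\big].$$
Then $(T+R)v=\mathbb E[h_\xi\langle\xi,\Sigma^{-1}v\rangle]\in\mathcal H_{k_m}$.

For fixed $x$, the random variable $R\xi(x)$ is the orthogonal projection of $(h_\xi-T\xi)(x)$ onto the linear functions of $\xi$. Therefore
$$\frac{\varepsilon^2}8\sum_i|Re_i(x)|^2+\frac1{2n}\sum_j|Rg_j(x)|^2=\mathbb E|R\xi(x)|^2\le\eta^2,$$
which proves (6).

**Step 2: inclusion–exclusion.** Let $f\in\mathcal L$ on $\mathcal X^M$, and let $a\in(\mathbb R^N)^{\otimes M}$ be its tensor of grid values. Then $\|f-T^{\otimes M}a\|_\infty\le\varepsilon$. Every fibre of $a$, obtained by fixing all indices but one, is admissible.

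For $U\subseteq[M]$ and $\mathbf j\in[N]^{[M]\setminus U}$, let $a_{\mathbf j}\in(\mathbb R^N)^{\otimes U}$ be the slice of $a$ with the indices outside $U$ fixed at $\mathbf j$. For $m\in U$, let $R_m^{U,\mathbf j}$ be a map for $k_m$ adapted to the $N^{|U|-1}$ fibres of $a_{\mathbf j}$ in direction $m$. Also let $R_m$ be a map for $k_m$ adapted to the zero vector. Define
$$h=\sum_{U\subseteq[M]}\sum_{\mathbf j}\Big[\bigotimes_{m\in U}\big(R_m^{U,\mathbf j}-R_m\big)\Big]a_{\mathbf j}\ \otimes\bigotimes_{m\notin U}(T+R_m)e_{j_m},$$
where factor $m$ is a function of the $m$th variable. Both $R_m^{U,\mathbf j}-R_m$ and $T+R_m$ take values in $\mathcal H_{k_m}$. Hence $h\in\mathcal H_{\otimes_mk_m}$.

Expand the differences. The terms that contain no $R_m^{U,\mathbf j}$ sum to
$$\sum_{U\subseteq[M]}\Big[\bigotimes_{m\in U}(-R_m)\otimes\bigotimes_{m\notin U}(T+R_m)\Big]a=T^{\otimes M}a.$$
Every other term contains a factor $(\otimes_{m\in U}B_m)a_{\mathbf j}$, where $B_m\in\{R_m^{U,\mathbf j},-R_m\}$ and $B_{m_0}=R_{m_0}^{U,\mathbf j}$ for some $m_0$.

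Put $\tau=3\eta\sqrt N/\varepsilon$, and let $g_{\mathbf i}$, $\mathbf i\in[N]^{U\setminus\{m_0\}}$, be the fibres of $a_{\mathbf j}$ in direction $m_0$. By Cauchy–Schwarz and (6), the absolute value of this factor at any point is
$$\Big|\sum_{\mathbf i}B_{m_0}g_{\mathbf i}(x_{m_0})\prod_{m\in U\setminus\{m_0\}}B_me_{i_m}(x_m)\Big|\le\eta\sqrt{2N^{|U|-1}}\Big(\frac\tau{\sqrt N}\Big)^{|U|-1}=\sqrt2\,\eta\,\tau^{|U|-1}.$$
This bound is uniform in $\mathbf j$. Moreover, $\sum_i|(T+R_m)e_i(x)|\le1+\tau$, so summing over $\mathbf j$ costs a factor of at most $(1+\tau)^{M-|U|}$. There are at most $\sum_U2^{|U|}=3^M$ ways to choose $U$ and a term of the expansion. Consequently,
$$\|f-h\|_\infty\le\varepsilon+\sqrt2\cdot3^M\eta\,(1+\tau)^{M-1}.\tag{7}$$

**Step 3: the mesh.** Suppose first that $2\eta^\alpha\le1$, and take $p=\lfloor1/(2\eta^\alpha)\rfloor$. Then $2\eta^\alpha\le\varepsilon\le4\eta^\alpha$ and $N\le(2p)^d\le\eta^{-\alpha d}$. By (1),
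$$1-\alpha-\frac{\alpha d}2=-\frac{1-\alpha}{M-1}.$$
As $\eta<1$, this gives $1+\tau\le3\eta^{-(1-\alpha)/(M-1)}$. The right side of (7) is therefore at most $(4+\sqrt2\cdot3^{2M-1})\eta^\alpha\le9^M\eta^\alpha$, and (3) yields
$$\Delta_{\rm u}(\otimes_mk_m)\le2\cdot9^M\eta^\alpha.$$
If $2\eta^\alpha>1$, the same bound holds because $\Delta_{\rm u}\le2$. Finally, $\eta^\alpha=d^\alpha\delta^\alpha$ and $d^\alpha\le d^{4/(4+d)}\le e<3$. ∎

### 5.3 Proof of Corollary 5

**Upper bound.** For $M\ge3$ this follows directly from Theorem 4. For $M=2$, the measure $\mathbb P-\mathbb P_1\otimes\mathbb P_2$ has zero marginals, so $k_1\otimes k_2$ and $(1+k_1)\otimes(1+k_2)$ give the same HSIC. Also $\Delta_{\rm u}(1+k_m)=\Delta_{\rm c}(k_m)$, since
$$\|\mu_{1+k_m}(\mathbb F)\|^2=\mathbb F(\mathcal X)^2+\|\mu_{k_m}(\mathbb F)\|^2.$$
Now apply Theorem 4 to the kernels $1+k_m$.

**Lower bound.** Suppose that $\Delta_0>0$ and that the maximum is attained at $m=1$. Take $\mathbb F$ with $\mu_{k_1}(\mathbb F)=0$ and $\|\mathbb F\|_{\rm TV}=1$, of mass zero if $M=2$. Let $\mathbb S=\frac12(\delta_{\mathbf 1}-\delta_{\mathbf 0})$, where $\mathbf 0$ and $\mathbf 1$ are the all-zero and all-one corners of $\mathcal X$. Define
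$$\mathbb P=\begin{cases}|\mathbb F|\otimes|\mathbb S|+\mathbb F\otimes\mathbb S,&M=2,\\[2pt]\big(|\mathbb F|\otimes|\mathbb S|\otimes|\mathbb S|+\mathbb F\otimes\mathbb S\otimes\mathbb S\big)\otimes\delta_{\mathbf 0}^{\otimes(M-3)},&M\ge3.\end{cases}$$
This is a probability measure. Its second summand has zero marginals in every single variable, and hence equals $\mathbb P-\otimes_m\mathbb P_m$. That summand is embedded as zero, so HSIC vanishes at $\mathbb P$.

Let $u(x)$ be the first coordinate of $x$ minus $\frac12$. Then $|u|\le\frac12$ and $\int u\,\mathrm d\mathbb S=\frac12$. For $f\in\mathcal L$, the functions $f\otimes u$ and $f\otimes u\otimes u$ have Lipschitz constants at most $\frac32$ and $\frac54$. Testing against them gives $W(\mathbb P,\otimes_m\mathbb P_m)\ge\|\mathbb F\|_*/5$ in both cases. The supremum of $\|\mathbb F\|_*$ over the allowed $\mathbb F$ is $\Delta_0/2$. ∎

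## Appendix A. Proof of Lemma 7

We use an iteration in the spirit of Blei (2014). At each stage we take a Kashin representation (Kashin, 1977; Lyubarskii and Vershynin, 2010), so that the dimension grows only by a factor of four.

We need Gordon's (1985) inequality, combined with Gaussian concentration, in the following standard form. Let $\Gamma$ be a $p\times n$ standard Gaussian matrix and $g$ a standard Gaussian vector in $\mathbb R^p$. Let $\|\cdot\|$ be a norm on $\mathbb R^p$ with $\|\cdot\|\le b\|\cdot\|_2$. Then, with probability at least $1-2e^{-\lambda^2/2}$,
$$\big|\,\|\Gamma x\|-\mathbb E\|g\|\,\big|\le b(\sqrt n+\lambda)\qquad\text{for all }x\text{ with }\|x\|_2=1.\tag{8}$$

**The matrices.** Put $\rho=4^{-1-1/(2\gamma)}\le\frac18$. Choose $\theta\in(0,\frac12)$ such that $3\sqrt\theta+\sqrt{12\theta\log(e/\theta)}\le\rho$. There is $n_0(\gamma)\ge2$ such that, for every $n\ge n_0$, some $4n\times n$ matrix $G_n$ has these properties:

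- (a) its operator norm is at most $4$;
- (b) $\|G_nx\|_1\ge\sqrt n\,\|x\|_2$ for all $x$;
- (c) every submatrix with at most $4\theta n$ rows and at most $\theta n$ columns has operator norm at most $\rho$.

Indeed, take $G_n=\Gamma/\sqrt n$. For (a), use (8) with the Euclidean norm and $\lambda=\sqrt n$. For (b), use the $\ell_1$ norm with $b=2\sqrt n$ and $\lambda=\sqrt n/20$, noting that $4\sqrt{2/\pi}-2.1>1$. For (c), use the Euclidean norm with $\lambda^2=12\theta n\log(e/\theta)$, and take a union bound over at most $(e/\theta)^{5\theta n}$ submatrices. All three failure probabilities tend to zero as $n\to\infty$.

The bounds (a) and (c) remain valid when the matrices act on vectors with entries in $\mathcal E$. By duality, (b) implies that every $v\in\mathbb R^n$ equals $G_n^\top v'$ for some $v'$ with $\|v'\|_\infty\le\|v\|_2/\sqrt n$.

**The iteration.** Write $[u,v]=\sum_iv_iu_i$. For $n<n_0$ this sum already has the required form, with unit weights. For $n\ge n_0$, put $n_j=4^jn$, $u^0=u$ and $v^0=v$. For $j\ge1$, choose $v^j\in\mathbb R^{n_j}$ with
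$$v^{j-1}=G_{n_{j-1}}^\top v^j,\qquad\|v^j\|_\infty\le\|v^{j-1}\|_2/\sqrt{n_{j-1}}.$$
Split $G_{n_{j-1}}u^{j-1}=u^j+w^j$, where $u^j$ keeps the $\lfloor\theta n_j\rfloor$ entries of largest norm and $w^j$ keeps the rest. Fix all choices so that $v^j$ depends only on $v$, and $u^j,w^j$ depend only on $u$. Since $[u^{j-1},v^{j-1}]=[w^j,v^j]+[u^j,v^j]$, for every $J\ge1$ we have
$$[u,v]=\sum_{j=1}^J[w^j,v^j]+[u^J,v^J].\tag{9}$$

By induction, $\|v^j\|_\infty\le n^{-1/2}$ for $j\ge1$. Property (a) gives $\|u^1\|\le4$, and (c) gives $\|u^j\|\le\rho\|u^{j-1}\|$ for $j\ge2$. Hence $\|u^j\|\le4\rho^{j-1}$ for all $j\ge0$. Every entry of $w^j$ then has norm at most
$$\frac{\|G_{n_{j-1}}u^{j-1}\|}{\sqrt{\theta n_j}}\le\frac{16\rho^{j-2}}{\sqrt{\theta n_j}}.$$

Take $J=\lceil\gamma\log_4n\rceil$ and expand each bracket in (9) into coordinates. In each term, divide the two factors by their uniform bounds, and take the product of these bounds as the weight $\beta_l$. The number of terms is at most $3n_J\le12n^{1+\gamma}$. The total weight is at most
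$$\sum_{j=1}^Jn_j\frac{16\rho^{j-2}}{\sqrt{\theta n_jn}}+n_J\frac{4\rho^{J-1}}{\sqrt n}=\frac{16}{\rho^2\sqrt\theta}\sum_{j=1}^J(2\rho)^j+\frac4\rho(4\rho)^J\sqrt n\le\frac{16}{\rho^2\sqrt\theta}+\frac4\rho,$$
because $2\rho\le\frac14$ and $(4\rho)^J=4^{-J/(2\gamma)}\le n^{-1/2}$. This bound depends only on $\gamma$. ∎
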